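# Virtualized Control over Fog: A Short Proof of the Reliability–Latency Cost Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inaltekin, Gorlatova and Chiang determined the optimum control and the minimum finite-horizon quadratic cost for a linear IoT node served by an unreliable and distant fog endpoint. In their main theorem, states are fully observed, disturbances are independent with zero mean, the endpoint is ON independently in each time-slot, and one request is sent per round trip. Their proof is a dynamic program that carries estimation errors backward through every round trip. We obtain the theorem by completing one square, with the ON/OFF indicator placed inside it. Reliability and latency then separate, and no value function is needed. The proof also gives the exact excess cost of every other policy, and an amendment that the cost formula needs when the forward delay is zero. The same square yields their results for zero delay, for partial observations (with corrected estimation penalties), and for positively correlated Markov outages.

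**Index Terms:** Fog computing, networked control, reliability, latency, completion of squares.

## I. Introduction

A controller for an IoT node can be hosted on a nearby device that is sometimes unavailable, or on a dependable server that is slow to reach. Choosing between the two requires a common measure of the harm done by outages and by delay. Inaltekin, Gorlatova and Chiang [1] supplied such a measure for linear systems with quadratic cost. Their main result [1, Theorem 5] shows that the optimum virtual controller is a linear predictor followed by a linear gain. It also expresses the minimum cost in terms of the endpoint reliability $p$ and the round-trip delay $M$.

The proof in [1] uses dynamic programming (DP). Its cost-to-go takes one form after the last control, a second at control arrivals and a third between arrivals, and the latter two contain estimation errors that must be propagated backward. The final answer, in contrast, is just a Riccati cost plus a prediction penalty. Can these two parts be obtained separately? We show that they can. Our contributions are the following.

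- For independent outages, we write the cost of any policy as a constant plus a sum of squares (Lemma 1). A slot spent waiting for the network is treated as an outage of probability one, so a single computation covers all slots.
- We deduce the main theorem of [1] by expanding each square once (Theorem 3). The disturbances need not be Gaussian, all matrices may vary in time, and the competing policies may be nonlinear and history dependent. Uniqueness and the exact cost of deviating from the optimum come with the proof.
- We derive the other seven theorems of [1] from the same square. All the control laws in [1] are confirmed. Three cost expressions need adjustment: the main formula when the forward delay is zero, and the two estimation penalties for partial observations. Scalar examples show that these adjustments are necessary.

Section II reviews earlier work. Section III gives the model and the cost identity. Sections IV and V treat controllers without and with latency, respectively. Section VI contains the examples, and Section VII concludes. The proof of the main theorem consists of Sections III-B and V-A alone, and it relies on no cited result.

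## II. Related Work

This paper draws on two lines of work, one on control over lossy networks and one on direct proofs in linear-quadratic control.

The papers [2], [3] solved linear-quadratic problems with Bernoulli packet losses by DP. Riccati recursions in which the correction term is weighted by the delivery probability already appear there. The model, recursions and control laws considered below are due to [1], and all our references to that paper concern its arXiv version. Li, Han and Zhang [4] combined input delay with Markov losses, using a maximum principle and forward-backward difference equations. Their controller commits to an input without knowing whether it will be delivered, which leads to different, coupled recursions.

On the side of direct proofs, completing squares and telescoping is a classical method; see Åström [5, Ch. 8, Lemma 6.1]. Cost identities of this type were used for stale measurements in [6] and for delayed, intermittent measurements in [7]. Closest in purpose to this paper, Afshari and Mahajan [8] used the method, together with state splitting, to replace a DP proof for control over unreliable uplinks. For partial observations we also use the standard comparison with the uncontrolled system [9], [10], and for Markov outages a standard monotone coupling.

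We claim none of these techniques as new. The identities in [5]–[8], however, are designed for an input that is available in every slot. If they are applied to the fog model as they stand, each idle slot leaves a square that depends on earlier controls, and the squares cannot be minimized separately. Our step is to put the availability indicator inside the square and its mean inside the recursion. Idle slots then contribute nothing, and the main theorem follows without state splitting or a separation lemma.

## III. The Fog Control Problem

In this section, we recall the model of [1] and derive the identity on which all later results rest. We write $|x|_S^2=x^\top Sx$.

### A. System Model

The state of the IoT node and its measurement obey

$$x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad z_k=C_kx_k+v_k \tag{1}$$

for $k=0,\dots,N-1$, where $w_k$ has mean zero and covariance $W_k$. States are *fully observed* if $z_k=x_k$, and *partially observed* in the general case.

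The fog endpoint is ON when $\tau_k=1$ and OFF when $\tau_k=0$. The sequence $(\tau_k)$ is a Markov chain that stays ON with probability $p$ and stays OFF with probability $q$. The chain and all the vectors $w_k,v_k$ are mutually independent, and $x_0,\tau_0$ are given. In the *symmetric* case $p=1-q$, the variables $\tau_1,\tau_2,\dots$ are independent with mean $p$.

A measurement takes $M_F$ slots to reach the endpoint, and the reply takes $M_B$ slots to return. Let $M=M_F+M_B$. The match between node and endpoint is *perfect* if $M=0$, in which case controls can arrive at all times in $T=\{0,\dots,N-1\}$. It is *imperfect* if $M\ge1$. One request is then sent per round trip, and controls can arrive only at the times in

$$T=\{M,2M,\dots,cM\},\qquad c=\lfloor (N-1)/M\rfloor .$$

This $c$ equals the one defined by cases in [1].

We merge outages and waiting into a single indicator,

$$\gamma_k=\begin{cases}\tau_{k-M_B}&\text{if }k\in T,\\ 0&\text{otherwise.}\end{cases}$$

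The history available for computing $u_k$ is

$$H_k=\big((\gamma_i,\gamma_iz_{i-M})_{i\in T,\,i\le k},\ u_0,\dots,u_{k-1}\big).$$

A policy $\pi$ is *feasible* if each $u_k$ is a measurable function of $H_k$ that vanishes when $\gamma_k=0$. Every feasible policy has two properties.

- **(F1)** $u_k=\gamma_ku_k$.
- **(F2)** $u_k$ is a function of $(w_j)_{j<k-M}$, $(\tau_j)_{j\le k-M_B}$ and the measurement noise.

The lower bounds in Theorems 1 and 3 use only (F1) and (F2). Hence, these theorems remain true for any richer history that respects the delays, such as one containing measurements taken between requests.

The aim is to minimize

$$J_\pi=\mathsf E\Big[|x_N|_{Q_N}^2+\sum_{k=0}^{N-1}\big(|x_k|_{Q_k}^2+|u_k|_{R_k}^2\big)\Big],$$

where $Q_k\succeq0$ and $R_k\succ0$. We denote the infimum over feasible policies by $J^\star$, and add a superscript $(p,q)$ when the chain needs to be specified.

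Since $R_k\succ0$, the cost is finite exactly when all controls, and hence all states, are square integrable. It suffices to consider such policies. They include every policy that is linear in the states or in their conditional means, up to the factors $\gamma_k$.

### B. The Cost as a Sum of Squares

Let $p=1-q$ and $r_k=\mathsf E[\gamma_k]$. Starting from $K_N=Q_N$, define

$$\begin{aligned}
S_k&=R_k+B_k^\top K_{k+1}B_k, & V_k&=S_k^{-1}B_k^\top K_{k+1}A_k,\\
L_k&=Q_k+A_k^\top K_{k+1}A_k, & \Lambda_k&=V_k^\top S_kV_k=A_k^\top K_{k+1}B_kV_k,\\
K_k&=L_k-r_k\Lambda_k .
\end{aligned}\tag{2}$$

For any $x$, any $\gamma\in\{0,1\}$ and any $u$ with $u=\gamma u$, we have

$$|x|_{Q_k}^2+|u|_{R_k}^2+|A_kx+B_ku|_{K_{k+1}}^2=|x|_{L_k-\gamma\Lambda_k}^2+|u+\gamma V_kx|_{S_k}^2, \tag{3}$$

because both sides expand to $|x|_{L_k}^2+|u|_{S_k}^2+2u^\top S_kV_kx$.

The recursion is well defined. Indeed, if $K_{k+1}\succeq0$, then $S_k\succ0$, and (3) with $\gamma=1$ and $u=-V_kx$ gives $K_k\succeq L_k-\Lambda_k\succeq0$.

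**Lemma 1.** *Assume $p=1-q$. Every feasible policy of finite cost satisfies*

$$J_\pi=\bar J+\sum_{k\in T}\mathsf E\,|u_k+\gamma_kV_kx_k|_{S_k}^2, \tag{4}$$

*where $\bar J=x_0^\top K_0x_0+\sum_{k=0}^{N-1}\operatorname{Tr}(K_{k+1}W_k)$.*

*Proof:* By (F2), $w_k$ is independent of $(x_k,u_k)$, so

$$\mathsf E\,|A_kx_k+B_ku_k|_{K_{k+1}}^2=\mathsf E\,|x_{k+1}|_{K_{k+1}}^2-\operatorname{Tr}(K_{k+1}W_k).$$

Also by (F2), $x_k$ involves $\tau_j$ only for $j<k-M_B$. It is therefore independent of $\gamma_k$, so

$$\mathsf E\,|x_k|_{L_k-\gamma_k\Lambda_k}^2=\mathsf E\,|x_k|_{K_k}^2 .$$

By (F1), we may apply (3) to $(x_k,u_k,\gamma_k)$. Take expectations and sum over $k$. The terms $\mathsf E|x_k|_{K_k}^2$ telescope, and the squares with $k\notin T$ are zero. This gives (4). ∎

## IV. Fog Control With Perfect Match

We first apply Lemma 1 without latency. Here $\gamma_k=\tau_k$, so that $r_0=\tau_0$ and $r_k=p$ for $k\ge1$.

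### A. Fully Observed States

**Theorem 1** ([1, Theorem 1])**.** *Assume $p=1-q$, $M=0$ and fully observed states. Then $u_k=-\tau_kV_kx_k$ is optimum, and*

$$J^\star=x_0^\top(L_0-\tau_0\Lambda_0)x_0+\sum_{k=0}^{N-1}\operatorname{Tr}(K_{k+1}W_k).$$

*Proof:* This policy is feasible and makes every square in (4) zero. ∎

### B. Partially Observed States

When the state is not known, the squares can no longer be made zero. They can still be minimized all at once.

**Theorem 2** (cf. [1, Theorem 3])**.** *Assume $p=1-q$, $M=0$ and partially observed states. The errors $\delta_k=x_k-\mathsf E[x_k\mid H_k]$ do not depend on the policy, the control $u_k=-\gamma_kV_k\mathsf E[x_k\mid H_k]$ is optimum, and*

$$J^\star=\bar J+\sum_{k\in T}\mathsf E\big[\gamma_k|\delta_k|_{\Lambda_k}^2\big]. \tag{5}$$

*Proof:* For later use, we argue for any $M\ge0$. Let $x_k^\circ,z_k^\circ,H_k^\circ$ be the state, measurement and history under zero control. The differences $x_j-x_j^\circ$ and $z_j-z_j^\circ$ are fixed linear functions of $u_0,\dots,u_{j-1}$.

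We claim that $H_k$ and $H_k^\circ$ determine each other. They are equal for $k=0$. If the claim holds at $k-1$, either history determines $u_0,\dots,u_{k-1}$. For $k\in T$, these controls convert the new observation $\gamma_kz_{k-M}$ into $\gamma_kz_{k-M}^\circ$ and back, and for $k\notin T$ there is no new observation. This proves the claim.

It follows that $\delta_k=x_k^\circ-\mathsf E[x_k^\circ\mid H_k^\circ]$ under every policy. Since $u_k$ and $\gamma_k$ are functions of $H_k$, orthogonality gives

$$\mathsf E\,|u_k+\gamma_kV_kx_k|_{S_k}^2=\mathsf E\,\big|u_k+\gamma_kV_k\mathsf E[x_k\mid H_k]\big|_{S_k}^2+\mathsf E\big[\gamma_k|\delta_k|_{\Lambda_k}^2\big].$$

The stated control makes the first term zero, and Lemma 1 gives (5). ∎

For $k\ge1$ and $p>0$, the summand in (5) equals $p\,\mathsf E[|\delta_k|_{\Lambda_k}^2\mid\tau_k=1]$. The corresponding expectation in [1, Theorem 3] is written without this conditioning. Example 2 shows that the conditioning is needed.

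## V. Fog Control With Imperfect Match

We now let $M\ge1$. If $M_F\ge1$, then (2) reads $K_k=L_k-p\Lambda_k$ for $k\in T$ and $K_k=L_k$ otherwise. This is the recursion of [1, Theorem 5], apart from $K_0$, which that theorem does not use. If $M_F=0$, the first request meets the given state $\tau_0$, so $r_M=\tau_0$ replaces $p$ in that one step.

As in [1], define for $1\le k\le cM$

$$P_k=\begin{cases}\Lambda_k&\text{if }k\in T,\\ A_k^\top P_{k+1}A_k&\text{otherwise.}\end{cases}\tag{6}$$

### A. Fully Observed States

For $k\in T$, let $\lambda_k=(x_{k-M},u_{k-M})$. Let

$$\hat x_k=A_{k-1}\cdots A_{k-M+1}\,(A_{k-M}x_{k-M}+B_{k-M}u_{k-M})$$

be the noise-free prediction of $x_k$ from $\lambda_k$, where an empty product is the identity. The following is the main theorem.

**Theorem 3** ([1, Theorem 5])**.** *Assume $p=1-q$, $N\ge M\ge1$ and fully observed states. Then $\hat x_k=\mathsf E[x_k\mid\lambda_k]$, and the almost surely unique optimum control is*

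$$u_k=\begin{cases}-\tau_{k-M_B}V_k\hat x_k&\text{if }k\in T,\\ 0&\text{otherwise.}\end{cases}\tag{7}$$

*For $M_F\ge1$, the minimum cost is*

$$J^\star=x_0^\top L_0x_0+\sum_{j=0}^{N-1}\operatorname{Tr}(K_{j+1}W_j)+p\sum_{j=0}^{cM-1}\operatorname{Tr}(P_{j+1}W_j). \tag{8}$$

*For $M_F=0$, the same formula holds with $\tau_0$ in place of $p$ in the terms $j<M$ of the last sum. In both cases, every feasible policy of finite cost satisfies*

$$J_\pi=J^\star+\sum_{k\in T}\mathsf E\,|u_k+\gamma_kV_k\hat x_k|_{S_k}^2. \tag{9}$$

*Proof:* Fix $k\in T$ and put $\Phi_j=A_{k-1}\cdots A_{j+1}$ for $k-M\le j<k$. By (6), $\Phi_j^\top\Lambda_k\Phi_j=P_{j+1}$. No control arrives strictly between $k-M$ and $k$, so

$$x_k=\hat x_k+\sum_{j=k-M}^{k-1}\Phi_jw_j. \tag{10}$$

These $w_j$ have mean zero. They are independent of one another and, by (F2), of $(\lambda_k,u_k,\gamma_k)$. Hence $\hat x_k=\mathsf E[x_k\mid\lambda_k]$, and the cross terms vanish when (10) is substituted into the $k$th square:

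$$\mathsf E\,|u_k+\gamma_kV_kx_k|_{S_k}^2=\mathsf E\,|u_k+\gamma_kV_k\hat x_k|_{S_k}^2+r_k\sum_{j=k-M}^{k-1}\operatorname{Tr}(P_{j+1}W_j). \tag{11}$$

Insert (11) into (4). The ranges of $j$ partition $\{0,\dots,cM-1\}$ and $K_0=L_0$, so $J_\pi$ equals the claimed minimum plus the sum in (9). As $S_k\succ0$, this sum is nonnegative, and it is zero exactly when (7) holds almost surely. Finally, (7) is feasible because $H_k$ contains $\lambda_k$ whenever $\gamma_k=1$. ∎

The proof explains the form of (8). By Lemma 1, the first two terms are the minimum cost of a controller that has the same opportunities to act but sees the live state. The last term charges for the disturbances that occur while a successful request is in flight. No policy can influence this charge, which is why it never enters the gains $V_k$.

When $M_F=0$, the minimum cost is affine in $r_M=\tau_0$. The expression in [1] is then its average over an initial state that is ON with probability $p$.

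**Consequence for Controller Placement:** Formula (8) compares endpoints that run the optimum controller. Formula (9) extends the comparison to endpoints that run an approximation, such as a quantized gain or a cheaper predictor.

### B. Partially Observed States

With noisy measurements, the error in estimating the delayed state is carried forward by the predictor and adds one more term.

**Theorem 4** (cf. [1, Theorem 7])**.** *Assume $p=1-q$, $N\ge M\ge1$ and partially observed states. Let $J^\star_{\rm full}$ be the minimum cost in Theorem 3, and let $\epsilon_{iM}=x_{iM}-\mathsf E[x_{iM}\mid H_{(i+1)M}]$. Then $u_k=-\gamma_kV_k\mathsf E[x_k\mid H_k]$ is optimum, and*

$$J^\star=J^\star_{\rm full}+\sum_{i=1}^{c-1}\mathsf E\big[\gamma_{(i+1)M}\,|A_{iM}\epsilon_{iM}|_{P_{iM+1}}^2\big]. \tag{12}$$

*Proof:* The proof of Theorem 2 gives the optimum control and (5). The same comparison with zero control shows that $\epsilon_{iM}$ does not depend on the policy.

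For $k\in T$, the disturbances in (10) are independent of $(x_{k-M},H_k)$, and $u_{k-M}$ is part of $H_k$. Therefore

$$\delta_k=\Phi_{k-M}A_{k-M}\epsilon_{k-M}+\sum_{j=k-M}^{k-1}\Phi_jw_j .$$

Substitute this into (5). The cross terms vanish, and the disturbances contribute the traces in (11). The first term contributes $\mathsf E[\gamma_k|A_{k-M}\epsilon_{k-M}|^2_{P_{k-M+1}}]$. Since $\epsilon_0=0$, we obtain (12). ∎

The summand in [1, Theorem 7] is $p\,\mathsf E|\epsilon_{iM}|^2_{P_{iM}}$. Besides the conditioning noted after Theorem 2, its weight $P_{iM}$ must be replaced by $A_{iM}^\top P_{iM+1}A_{iM}$; see Example 3.

The remaining results of [1] bound the cost for asymmetric chains. We state them together.

**Theorem 5** ([1, Theorems 2, 4, 6 and 8])**.** *Assume $p>1-q$. For either type of match and either type of observation, let $\pi$ be the optimum policy given above for the symmetric chain $(1-q,q)$. Then*

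$$J^{\star(p,1-p)}\le J^{\star(p,q)}\le J_\pi^{(p,q)}\le J^{\star(1-q,q)} .$$

*Proof:* Correlated outages add one term to (4), and its sign can be controlled. The details are in the Appendix. ∎

## VI. Scalar Examples

In this section, we check the three adjustments to [1] on systems that can be solved by hand. Throughout, $p=1-q$, $A_k=B_k=R_k=Q_N=1$, and $Q_k=0$ for $k<N$.

*Example 1 (zero forward delay).* Let $N=2$, $M_F=0$, $M_B=1$, $x_0=1$ and $\tau_0=0$, with no noise. The only request meets an OFF endpoint, so the cost is $1$, in agreement with Theorem 3. Using $p$ in place of $r_1=\tau_0$ would give $1-p/2$.

*Example 2 (conditioning).* Let $N=2$, $M=0$, $p=1/2$, $x_0=0$, $W_0=1$, $W_1=0$ and $z_k=x_k$. Theorem 1 gives $J^\star=K_1=3/4$. Here $\delta_1=(1-\tau_1)w_0$, so the penalty in (5) is zero, as it should be. The unconditioned penalty $p\Lambda_1\mathsf E[\delta_1^2]$ would add $1/8$.

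*Example 3 (weight).* Let $N=3$, $M=M_F=1$, $p=1$, $x_0=0$, $W_0=1$, $W_1=W_2=0$ and $C_k=0$. The controls are independent of $w_0$, so zero control is optimum and $J^\star=1$. The recursions give $K_1=1/3$, $P_1=1/6$ and $P_2=1/2$, and we have $\epsilon_1=w_0$. Formula (12) gives $1/3+1/6+1/2=1$. With the weight $P_1$ in the last term, the total would be $2/3$.

## VII. Conclusions and Discussion

We have derived the reliability–latency theorem of [1] from one algebraic identity and the independence built into the model. Outages and waiting slots enter through the mean of a single indicator. Stale measurements enter afterwards, through the expansion of a square. The same identity also handles zero delay, partial observations and the bounds for $p>1-q$.

The proof of Lemma 1 uses neither the periodicity of $T$ nor the constancy of $p$, so it is a natural starting point for other request schedules. Random delays, and outages that depend on the state of the node, are not covered here and would need further arguments.

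## Appendix: Proof of Theorem 5

Fix $\theta\in\{p,1-q\}$. Compute $r_k$, the matrices (2) and $\bar J$ for the symmetric chain $(\theta,1-\theta)$ started at $\tau_0$. Now run any feasible policy of finite cost under the chain $(p,q)$. Repeating the proof of Lemma 1 without the independence of $x_k$ and $\gamma_k$ gives

$$J_\pi=\bar J+\sum_{k\in T}\mathsf E\Big[|u_k+\gamma_kV_kx_k|_{S_k}^2+(r_k-\gamma_k)|x_k|_{\Lambda_k}^2\Big]. \tag{13}$$

For $k\in T$, let $G_k$ be $H_k$ with the pair $(\gamma_k,\gamma_kz_{k-M})$ replaced by $z_{k-M}$. Put

$$g_k=(\gamma_0,\dots,\gamma_{k-1}),\qquad \rho_k=\mathsf E[\gamma_k\mid g_k],\qquad \tilde x_k=\mathsf E[x_k\mid G_k].$$

Given $g_k$, the pair $(x_k,G_k)$ is a function of the noises alone, and so is independent of $\gamma_k$. Hence $\mathsf E[\gamma_k\mid G_k]=\rho_k$ and $\mathsf E[x_k\mid G_k,\gamma_k]=\tilde x_k$. Moreover, $H_k$ is a function of $(G_k,\gamma_k)$ and determines this pair when $\gamma_k=1$. Thus $\gamma_k\mathsf E[x_k\mid H_k]=\gamma_k\tilde x_k$.

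Substituting $x_k=\tilde x_k+(x_k-\tilde x_k)$ into (13) and using orthogonality, we obtain

$$J_\pi=\bar J+\sum_{k\in T}\mathsf E\Big[|u_k+\gamma_kV_k\tilde x_k|_{S_k}^2+(r_k-\rho_k)|\tilde x_k|_{\Lambda_k}^2+r_kf_k(g_k)\Big], \tag{14}$$

where $f_k(g_k)=\mathsf E[|x_k-\tilde x_k|_{\Lambda_k}^2\mid g_k]$.

By the comparison with zero control in the proof of Theorem 2, $f_k(g_k)$ is the least $\Lambda_k$-weighted mean square error in estimating $x_k^\circ$ from $z_{k-M}^\circ$ and those $z_{i-M}^\circ$, $i<k$, for which $\gamma_i=1$. For every ON/OFF pattern, this error and the conditional mean attaining it are determined by the noise distributions alone. We use this version of the conditional mean in the optimum policies, including on patterns of probability zero. Additional measurements cannot increase the error, so $f_k$ is nonincreasing in each coordinate.

Identity (14) also holds under the symmetric chain itself, where $\rho_k=r_k$. Writing $\mathsf E_\theta$ for expectation under that chain, we get

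$$J^{\star(\theta,1-\theta)}=\bar J+\sum_{k\in T}r_k\,\mathsf E_\theta[f_k(g_k)]. \tag{15}$$

Two observations allow us to compare (14) with (15). First, if $k>M_B$, then $g_k$ is a function of $\tau_0,\dots,\tau_{k-M_B-1}$, and the Markov property gives $1-q\le\rho_k\le p$, while $r_k=\theta$. If $k=M_B$, then $\rho_k=r_k=\tau_0$.

Second, generate the three chains from the same independent uniform variables $U_j$, setting $\tau_{j+1}=1$ when $U_j$ is below the current probability of moving to ON. This threshold is always $1-q$ or $p$. The chain $(p,q)$ therefore lies pathwise between the two symmetric chains, and

$$\mathsf E_p[f_k(g_k)]\le\mathsf E[f_k(g_k)]\le\mathsf E_{1-q}[f_k(g_k)].$$

Take $\theta=p$. For every policy, the first two terms in each summand of (14) are nonnegative, and the third has expectation at least its value in (15). Hence $J^{\star(p,q)}\ge J^{\star(p,1-p)}$.

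Take $\theta=1-q$ and the policy $\pi$ of the theorem, which applies $u_k=-\gamma_kV_k\tilde x_k$. The first term is zero, the second is nonpositive, and the third has expectation at most its value in (15). Hence $J_\pi^{(p,q)}\le J^{\star(1-q,q)}$. The middle inequality of the theorem holds because $\pi$ is feasible. ∎

## References

[1] H. Inaltekin, M. Gorlatova and M. Chiang, "Virtualized control over fog: Interplay between reliability and latency," arXiv:1712.00100, 2017.

[2] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla and S. S. Sastry, "Time varying optimal control with packet losses," in *Proc. IEEE Conference on Decision and Control*, 2004.

[3] O. C. Imer, S. Yüksel and T. Başar, "Optimal control of LTI systems over unreliable communication links," *Automatica*, vol. 42, 2006.

[4] H. Li, C. Han and H. Zhang, "Stabilization for networked control systems with simultaneous input delay and Markovian packet losses," arXiv:1808.06777, 2018.

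[5] K. J. Åström, *Introduction to Stochastic Control Theory*. Academic Press, 1970.

[6] T. Soleymani, J. S. Baras and K. H. Johansson, "Stochastic control with stale information–Part I: Fully observable systems," arXiv:1810.10983, 2018.

[7] A. Y. Etcibasi, C. E. Koksal and E. Ekici, "Separation is optimal for LQR under intermittent feedback," arXiv:2603.27833, 2026.

[8] M. Afshari and A. Mahajan, "Optimal local and remote controllers with unreliable uplink channels: An elementary proof," arXiv:1911.01473, 2019.

[9] Y. Bar-Shalom and E. Tse, "Dual effect, certainty equivalence, and separation in stochastic control," *IEEE Transactions on Automatic Control*, vol. 19, 1974.

[10] D. P. Bertsekas, *Dynamic Programming and Optimal Control*, vol. I. Athena Scientific, 1995.
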